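# Instance-Optimal Active Learning on General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study active learning on a graph whose binary labels are chosen by an adversary subject to a bound on the cutsize. Cesa-Bianchi, Gentile, Vitale and Zappella (2010) gave an efficient learner that is minimax optimal up to constants on every unweighted tree, and left general graphs open. We answer their question by treating query selection as the design of a trusted set against an attacker who knows it. We first turn any $\alpha$-approximation for small-set expansion into a learner that uses $(1+\varepsilon)k$ queries. Its number of mistakes is $O(1/\varepsilon)$ times the optimum for $k$ queries at a cutsize bound inflated by $O(\alpha)$. The inflation is $O(\log n)$ on all weighted graphs and constant on graphs excluding a fixed minor. We then show that not knowing the cutsize bound costs a factor of $\Theta(\log n)$ in queries, so the tree theorem as stated fails on general graphs. Finally, under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, no efficient learner is optimal up to constants, even if it knows the bound and makes $n^{0.99}k$ adaptive queries.

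**Keywords:** Active Learning · Minimax Optimality · Graph Cuts · Small-Set Expansion

## 1 Introduction

Labels often cost far more than information about which items are similar. Suppose a platform wants to know which of its accounts are fraudulent. It has a graph of interactions, and it expects few edges to join a fraudulent account to an honest one. It can pay an expert to examine only $k$ accounts, and the fraudsters may learn which ones. Choosing these accounts is the problem of active learning on graphs, in the adversarial model of Guillory and Bilmes [9]. The total weight of the edges joining opposite labels is called the *cutsize*.

Cesa-Bianchi et al. [5] solved this problem on unweighted trees. On every tree and for every cutsize bound, their learner makes at most 10 times the minimax number of mistakes of the best query set of one eighth the size. They left open whether an efficient optimal learner exists for general graphs. Guillory and Bilmes [10, Section 6] list the same gap among their open problems.

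Work on general graphs has instead optimized a surrogate. For a query set $L$, let $\Psi(L)$ be the smallest ratio of cut weight to size among sets avoiding $L$. One can match the best value of $\Psi$ using logarithmically more queries [6, 10]. John et al. [11] recently approximated it within $\widetilde O(\log^{1.5}n)$ using no extra queries; see also the source location problem of Andreev et al. [1]. The surrogate gives an upper bound on mistakes, but we will see that even its exact maximizer can be polynomially far from minimax optimal. In this paper we answer the original question, with optimality understood as in the theorem for trees.

Our *first contribution* is an efficient learner with a minimax guarantee on every weighted graph. The setting resembles the treatment of trusted data by Zhang, Zhu and Loh [17]. In their regression problem, a debugger verifies a few labels against a bug generator who knows its choice. They reduce success to a condition on the error vectors that vanish on the verified points, and they select those points by minimizing the value of the attacker's optimization problem. We study a similar min–max program for graphs. Where they enumerate the outer choices, we show that an approximate solver for the inner problem is enough. The price is that the benchmark is evaluated at a larger cutsize bound. The factor is $O(\log n)$ in general and constant on planar graphs and other minor-free families.

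Our *second contribution* concerns learners that are not told the cutsize bound. On unweighted trees this costs only constants [5]. On general graphs we show that a factor of $\Theta(\log n)$ in queries is necessary and sufficient. The lower bound holds regardless of running time.

Our *third contribution* shows that the attacker's problem cannot be bypassed. A learner outputs no certificate, so it is not evident that it must solve any hard cut problem. We prove nonetheless that an efficient learner that is optimal up to constants would give polynomial-size circuits for the gap version of small-set expansion [16].

Section 2 sets up the model and the min–max program. Section 3 gives the learner, Section 4 treats an unknown cutsize, and Section 5 gives the hardness result. Section 6 lists what remains open. Proofs are in the appendices.

**Notation:** The graph $G=(V,E,w)$ is undirected, with $n$ vertices and positive integer edge weights. For disjoint $S,T\subseteq V$, $w(S,T)$ is the weight of the edges between them, and $\Gamma(S)=w(S,V\setminus S)$. A set $S$ is *$\rho$-sparse* if $\Gamma(S)<\rho|S|$. The cutsize of a labeling $y\in\{0,1\}^V$ is $\Phi(y)=\Gamma(\{v:y_v=1\})$.

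## 2 PROBLEM FORMULATION

A learner receives $G$, a budget $k\ge1$ and a bound $K\ge0$. It queries some entries of an unknown labeling $y$ with $\Phi(y)\le K$ and outputs a prediction $\widehat y$. A *mistake* is a vertex with $\widehat y_v\neq y_v$.

For a query set $L$, define the minimax risk and its best value by
$$
R(L,K)=\min_{\widehat y}\ \max_{y:\,\Phi(y)\le K}\ \mathbb E\,\big|\{v:\widehat y_v(y_L)\ne y_v\}\big|,
\qquad
R^*(k,K)=\min_{|L|\le k}R(L,K).
$$
The first minimum is over randomized predictors with unlimited running time. The quantity $R(L,K)$ is the benchmark $\mathrm{LB}(L,K)$ of [5].

**Goal:** We want a polynomial-time learner that competes with $R^*$ on each individual graph.

**Definition 1.** Let $a,b,c\ge1$. A learner is **$(a,b,c)$-optimal** if, on every input $(G,k,K)$, it makes at most $ak$ queries and at most
$$
b\,R^*(k,cK)
$$
expected mistakes on every labeling with $\Phi(y)\le K$. We call $c$ the **inflation**. The learner is **blind** if it does not use $K$.

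In this language, the learner of [5] is blind and $(8,10,1)$-optimal on unweighted trees. Our learners choose all their queries in one batch. Our lower bounds allow randomized and adaptive queries.

**Min–max reformulation:** Given $L$, the *mincut predictor* [4] returns a labeling of least cutsize that agrees with $y$ on $L$. Define the attacker's value and the designer's value by
$$
\Upsilon(L,K)=\max\{|C|:\ C\cap L=\emptyset,\ \Gamma(C)\le K\},
\qquad
\Upsilon^*(k,K)=\min_{|L|\le k}\Upsilon(L,K). \tag{1}
$$

**Proposition 1.**

(a) *If $\Phi(y)\le K$, the mincut predictor makes at most $\Upsilon(L,2K)$ mistakes.*

(b) *Let $\Gamma(C)\le K$. Suppose a learner queries a vertex of $C$ with probability $p$ when all answers are $0$. Then it makes at least $(1-p)|C|/2$ expected mistakes on some labeling of cutsize at most $K$.*

*Consequently,*
$$
\tfrac12\Upsilon^*(k,K)\le R^*(k,K)\le\Upsilon^*(k,2K). \tag{2}
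$$

The proof, in Appendix A, uses standard arguments from [5, 9]. Program (1) is the graph counterpart of the bilevel program in [17, Section 5]. Sets $L$ with small $\Upsilon(L,K)$ are closely related to Kleinberg's detection sets [12]. His size bounds hold uniformly over graphs, whereas we must compete with the best set for the given graph.

**Remark 2.** By part (b), every learner that chooses $k$ queries adaptively but deterministically has risk at least $\Upsilon^*(k,K)/2$. Our upper bounds are proved in terms of $\Upsilon^*$, so they hold against these learners too.

## 3 QUERY SELECTION

The inner maximization in (1) asks for a large set with a small cut. We access it through an algorithm for small-set expansion.

**Assumption 1 (Expansion subroutine).** The graph $G$ belongs to a class that allows arbitrary weights and is closed under deleting vertices and under adding isolated or pendant vertices. There is a polynomial-time algorithm which, given $H$ in the class and an integer $1\le s\le|V(H)|/2$, returns a set $S$ with $1\le|S|\le2s$ and
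$$
\frac{\Gamma_H(S)}{|S|}\le\alpha\min_{1\le|T|\le s}\frac{\Gamma_H(T)}{|T|}.
$$

We call the subroutine only on graphs with $O(n^2)$ vertices, and $\alpha\ge1$ denotes a known bound on its ratio at that size. It yields an approximate attacker.

**Lemma 1.** *Under Assumption 1, for $K>0$ there is a polynomial-time procedure $\mathrm{Attack}(U,m)$, where $U\subseteq V$ and $0<m\le n$, that returns either "none" or a set $C\subseteq U$ with*
$$
\frac m2\le|C|\le5m,\qquad \Gamma(C)\le\frac{20\alpha K}{m}\,|C|. \tag{3}
$$
*If it returns "none", then no $D\subseteq U$ has $m\le|D|\le2m$ and $\Gamma(D)\le10K$.*

### 3.1 Algorithm and Guarantee

One query per attack would not suffice, since the attacker can often cut around a queried vertex cheaply. Instead, we answer each attack by securing a region inside it and removing that region from further consideration. The regions are disjoint, so we can compare our queries with the optimal ones region by region.

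Algorithm 1 carries this out for a guess $M>0$ of the optimal value in (1).

> **Algorithm 1: Query selection**
>
> **Input:** $G$, $k$, $K>0$, $\varepsilon\in(0,1]$, $M>0$. **Output:** a query set $L$, or failure.
>
> 1. Set $L=\emptyset$, $U=V$, $m_0=40M/\varepsilon$ and $t=2M/(\varepsilon k)$.
> 2. For each scale $m=m_0,2m_0,4m_0,\dots$ with $m\le n$, set $\rho=80\alpha K/m$ and repeat steps 3–8.
> 3. Let $C=\mathrm{Attack}(U,m)$. If the answer is "none", move to the next scale.
> 4. Compute the *capacities* $\kappa(v)=\min\{\Gamma(Y)+5\rho|Y|:\ v\in Y\subseteq V\}$. Call $v$ *weak* if $\kappa(v)<5\rho t$.
> 5. Let $Z$ maximize $\rho|Z|-\Gamma(Z)$ over all sets of weak vertices of $C$.
> 6. Let $B$ maximize $\frac\rho2|B|-\Gamma(B)$ over all subsets of $C\setminus Z$. If $B=\emptyset$, fail.
> 7. Start with $A=B$ and scan $B$ in nondecreasing order of capacity. Delete the scanned vertex $v$ from $A$ if $(B\setminus A)\cup\{v\}$ has no $\rho$-sparse subset.
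> 8. Add $A$ to $L$ and remove $B$ from $U$.
> 9. After the last scale, return $L$ if $|L|\le(1+\varepsilon)k$, and fail otherwise.

The capacity of a vertex bounds how much a query there can accomplish. Step 5 sets aside a part of $C$ that only low-capacity queries could protect. Step 6 trims the rest so that its boundary is tied to its interior. Step 7 keeps a minimal set of queries and favors those of high capacity.

Steps 4–7 are minimum cut computations, and each has a precedent. The capacity is the cut clustering objective of Flake et al. [7]. The trimming is in the style of Lang and Rao [14], and reverse deletion is familiar from network design [8]. The main work is an uncrossing argument that bounds the number of vertices surviving step 7 (Lemma 3 in Appendix B).

Any run that does not fail certifies $\Upsilon(L,2K)<100M/\varepsilon$, whether or not the guess was right. We can therefore search a geometric grid, as [17] does for its tuning parameter. The full learner tries $M=\varepsilon/100,\ 2\varepsilon/100,\ 4\varepsilon/100,\dots$, queries the first set returned, and applies the mincut predictor.

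**Theorem 3.** *Under Assumption 1, for every $\varepsilon\in(0,1]$, this learner runs in polynomial time and is*
$$
\big(1+\varepsilon,\ 400/\varepsilon,\ 2000\alpha\big)\text{-optimal}.
$$

If the subroutine is randomized, we repeat each call and keep the best answer. The mistake bound then holds outside an event of probability $2^{-n}$.

### 3.2 Two Special Cases

**Example 4 (All graphs).** Räcke [15] approximates minimum bisection within $O(\log n)$. To find a cut with exactly $j$ of $N$ vertices on one side, add two disjoint stars with $2N-j$ and $N+j$ vertices and very heavy edges, and bisect. Trying all $j\le s$ gives Assumption 1 with $\alpha=O(\log n)$. Hence there is an efficient $(1+\varepsilon,\,400/\varepsilon,\,O(\log n))$-optimal learner for all weighted graphs.

**Example 5 (Excluded minors).** Bansal et al. [2] approximate small-set expansion within $O(r^2)$ on graphs with no $K_{r,r}$ minor, exceeding the size bound by any fixed factor greater than one. Hence there is an efficient $(1+\varepsilon,\,400/\varepsilon,\,O(1))$-optimal learner for every family that excludes a fixed minor. This includes weighted trees and weighted planar graphs.

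## 4 UNKNOWN CUTSIZE

The learner of Section 3 needs $K$, while the tree learner of [5] does not. We can remove this need by pooling the query sets for several values of $K$.

**Theorem 6.** *Under Assumption 1, there is a blind polynomial-time learner that is $(O(\log n),\,400,\,4000\alpha)$-optimal. Its query bound does not depend on the edge weights.*

The logarithmic factor is unavoidable.

**Theorem 7.** *For all integers $k\ge2$, $\lambda\ge8$ and $r\ge1$, there is an unweighted graph with $n\le2k\lambda^{2r}$ vertices on which every blind $(a,b,c)$-optimal learner with $8bc\le\lambda$ has*
$$
a\ \ge\ \frac r4\ \ge\ \frac{\log(n/2k)}{8\log\lambda}.
$$
*This holds for randomized adaptive learners with unlimited running time.*

For constant $b$, $c$ and $k$, we get $a=\Omega(\log n)$. Thus no choice of constants extends the theorem of [5] to general graphs. With unlimited time we may take $\alpha=1$ in Theorem 6, so the price of blindness is exactly $\Theta(\log n)$.

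**Remark 8.** A learner that selects its queries by maximizing $\Psi$ is blind. If it uses $ak$ queries for a constant $a$, then Theorem 7 with $r=\lfloor4a\rfloor+1$ gives graphs on which $bc\ge(n/2k)^{1/(2r)}/8$. So no approximation of $\Psi$, however accurate, can yield the guarantee of Theorem 3.

## 5 HARDNESS OF QUERY SELECTION

It remains to ask whether an efficient learner that knows $K$ can be optimal up to constants on all graphs. By Theorem 3, any negative answer implies that small-set expansion has no constant-factor approximation. An assumption of the following kind is therefore necessary.

An instance of $\mathrm{SSE}(\eta,\delta)$ is a $d$-regular graph $H$ on $N$ vertices, with $s=\delta N$. The task is to distinguish two cases.

- **Yes:** some $S$ with $|S|=s$ has $\Gamma_H(S)\le\eta ds$.
- **No:** every $S$ with $|S|\le s$ has $\Gamma_H(S)\ge(1-\eta)d|S|$.

**Assumption 2 (Small-set expansion).** For every $\eta>0$ there is a $\delta>0$ such that $\mathrm{SSE}(\eta,\delta)$ has no polynomial-size circuits.

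This follows from $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ together with the Small-Set Expansion Hypothesis of Raghavendra and Steurer [16], in the form stated by Barak and Steurer [3].

**Theorem 9.** *Under Assumption 2, for all constants $b,c\ge1$ and $\gamma\in(0,1)$, no polynomial-time learner is $(n^{1-\gamma},b,c)$-optimal on unweighted graphs. This holds even for randomized adaptive learners that know $K$.*

The proof hides the given instance among many No instances. A Yes instance contains a large set whose labels can be flipped cheaply, so a good learner has to query it. The learner cannot afford to query most of the No instances, so its queries reveal the answer. The decoys are supplied as advice, an idea related to Ko's proof that P-selective sets have small circuits [13].

## 6 CONCLUSION

The optimality theorem for trees meets two obstacles on general graphs. The first is informational: a learner that does not know the cutsize bound needs a factor of $\Theta(\log n)$ more queries. The second is computational: under Assumption 2, a learner that knows the bound still cannot be both efficient and optimal up to constants. In the other direction, every approximation algorithm for small-set expansion gives a learner whose inflation is of the same order as its ratio.

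Three questions remain. First, for constant $a$ and $b$ our bounds place the best inflation between superconstant and $O(\log n)$, as for small-set expansion itself. Second, on minor-free graphs we obtain constant inflation, and we do not know whether $c=1$ is possible there. Third, our benchmark lets the adversary see the query set, as in [5]. Secret random queries can have smaller risk, and our upper bounds do not compete with them.

## A Appendix for Section 2

**Proof of Proposition 1.** (a) The set $D$ of mistakes avoids $L$. An edge with exactly one endpoint in $D$ is cut by $y$ or by $\widehat y$. Hence $\Gamma(D)\le\Phi(y)+\Phi(\widehat y)\le2K$.

(b) Run the learner with the same random bits on the zero labeling and on the indicator of $C$. Both have cutsize at most $K$. With probability $1-p$ the two runs coincide, and then each vertex of $C$ is a mistake in one of them. So the two expected numbers of mistakes sum to at least $(1-p)|C|$.

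The upper bound in (2) follows from (a). For the lower bound, fix $L$ and apply (b), with $p=0$, to a set attaining $\Upsilon(L,K)$. ∎

## B Proofs for Section 3

We use two standard inequalities, which can be checked edge by edge:
$$
\Gamma(S\cup T)\le\Gamma(S)+\Gamma(T),
\qquad
\Gamma(S\setminus T)+\Gamma(T\setminus S)\le\Gamma(S)+\Gamma(T). \tag{4}
$$
A *round* is one execution of steps 4–8. Throughout step 7, the set $B\setminus A$ has no $\rho$-sparse subset.

Lemma 2 shows that every returned set is good. Lemma 3 bounds the queries in one round, and Lemma 4 uses it to show that a large enough guess does not fail.

### B.1 Proof of Lemma 1

Let $s=\lfloor2m\rfloor$, and return "none" if $s=0$.

We first restrict the subroutine to a nonempty set of allowed vertices. Attach $2s$ new leaves to each forbidden vertex, and add one disjoint star with $2s$ leaves. Give all new edges a weight greater than $2s\alpha\,w(E)$. The new graph has more than $2s$ vertices, and cuts of sets of allowed vertices are unchanged.

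A set of size at most $2s$ that contains a forbidden or new vertex cuts a new edge, so its ratio exceeds $\alpha\,w(E)$. An allowed singleton has ratio at most $w(E)$. Thus the subroutine returns only allowed vertices.

We now accumulate sets in the usual way. Start with $C=\emptyset$. While $|C|<m/2$, do the following.

1. If $U\setminus C$ is empty, return "none".
2. Call the subroutine on $G-C$ with allowed set $U\setminus C$, obtaining $S$.
3. If $\Gamma_{G-C}(S)>(20\alpha K/m)|S|$, return "none". Otherwise add $S$ to $C$.

If the loop ends, return $C$. Then $m/2\le|C|<m/2+4m$. Every edge leaving $C$ was counted when its endpoint in $C$ was added, which gives (3).

Suppose $D\subseteq U$ has $m\le|D|\le2m$ and $\Gamma(D)\le10K$. In each iteration, $m/2<|D\setminus C|\le s$ and $\Gamma_{G-C}(D\setminus C)\le10K$. The subroutine therefore finds a set of ratio at most $20\alpha K/m$, and the answer is not "none". ∎

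### B.2 Every returned set is good

**Lemma 2.** *If Algorithm 1 returns $L$, then $\Upsilon(L,2K)<100M/\varepsilon$.*

*Proof.* Consider a round and a set $X\subseteq B\setminus A$. Comparing $B$ with $B\setminus X$ in step 6 gives
$$
\tfrac\rho2|X|\ \ge\ \Gamma(B)-\Gamma(B\setminus X)\ =\ \Gamma(X)-2w(X,B\setminus X).
$$
Since $X$ is not $\rho$-sparse, it follows that
$$
\rho|X|\le\Gamma(X)\le4\,w(X,B\setminus X). \tag{5}
$$

Let $D$ avoid $L$, with $\Gamma(D)\le2K$. Index the rounds by $i\ge1$, with scale $m_i$ and region $B_i$, and put $X_i=D\cap B_i$. The regions are disjoint, and $D$ cuts all edges between $X_i$ and $B_i\setminus X_i$. So (5) gives
$$
\sum_i\Gamma(X_i)\le8K,\qquad |X_i|\le\frac{m_i\,\Gamma(X_i)}{80K}. \tag{6}
$$

Let $U_m$ be the value of $U$ at the end of scale $m$. By Lemma 1,
$$
\text{no subset of }U_m\text{ has size in }[m,2m]\text{ and cut at most }10K. \tag{7}
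$$
Every $x\in[m_0,n]$ lies in $[m,2m]$ for some scale $m$. We bound three parts of $D$.

*The part outside all regions.* The set $D\setminus\bigcup_iX_i$ lies in every $U_m$. Its cut is at most $10K$ by (4) and (6). By (7), its size is less than $m_0$.

*Rounds at scale $m_0$.* By (6), these sets $X_i$ have total size at most $m_0/10$.

*Rounds at later scales.* Here $|X_i|\le m_i/10$. If $|X_i|\ge m_0$, then $|X_i|\in[m,2m]$ for a scale $m<m_i$. Since $X_i\subseteq U_m$, this contradicts (7). So each of these sets has size less than $m_0$. If their total size were at least $m_0$, a union of some of them would have size in $[m_0,2m_0]$. That union lies in $U_{m_0}$ and has cut at most $8K$, again contradicting (7).

Altogether, $|D|<2.1\,m_0<100M/\varepsilon$. ∎

### B.3 The number of queries in one round

**Lemma 3.** *Consider a round that reaches step 7. For any $L^*\subseteq V$, let*
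$$
\Delta=\max\{5\rho|X|-\Gamma(X):\ X\subseteq B\setminus L^*\}\ \ge0 .
$$
*Then the final set $A$ satisfies $|A|\le|L^*\cap B|+\dfrac{2\Delta}{5\rho t}$.*

*Proof.* **Step 1: No weak vertex survives.** If a set $X$ of weak vertices of $B$ were $\rho$-sparse, then by (4) the set $Z\cup X$ would beat $Z$ in step 5. The weak vertices are scanned first, so all of them are deleted. Thus $\kappa(\ell)\ge5\rho t$ for every $\ell\in A$.

**Step 2: Witnesses.** Fix $\ell\in A$. When $\ell$ was scanned, the set consisting of $\ell$ and the previously deleted vertices had a $\rho$-sparse subset. Let $C_\ell$ be an inclusion-minimal one. Then
$$
C_\ell\cap A=\{\ell\},\qquad \kappa(v)\le\kappa(\ell)\quad\text{for all }v\in C_\ell. \tag{8}
$$
By minimality, $C_\ell$ maximizes $\rho|\cdot|-\Gamma(\cdot)$ among its own subsets. Hence $\Gamma(C_\ell)-\Gamma(C_\ell\setminus S)\le\rho|C_\ell\cap S|$ for every $S\subseteq V$. The second inequality in (4) then gives
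$$
\Gamma(S\setminus C_\ell)+\rho|S\setminus C_\ell|\le\Gamma(S)+\rho|S|. \tag{9}
$$
Define the private part $P_\ell=C_\ell\setminus\bigcup_{j\in A\setminus\{\ell\}}C_j$. These sets are disjoint, and $\ell\in P_\ell$.

**Step 3: Uncrossing.** For $I\subseteq A$, put $W_I=\bigcup_{\ell\in I}C_\ell$. We claim that
$$
\Gamma(W_I)\le\rho|W_I|,\qquad \sum_{\ell\in I}\Gamma(P_\ell)\le2\rho|W_I|. \tag{10}
$$
Let $T_j$ be the set of vertices lying in at least $j$ of the sets $C_\ell$, $\ell\in I$, so that $T_1=W_I$. Let $Q_\ell=C_\ell\setminus T_2$. We first check that
$$
\sum_{j\ge1}\Gamma(T_j)\le\sum_{\ell\in I}\Gamma(C_\ell),
\qquad
\sum_{\ell\in I}\Gamma(Q_\ell)+\sum_{j\ge3}\Gamma(T_j)\le\sum_{\ell\in I}\Gamma(C_\ell). \tag{11}
$$
Take an edge whose endpoints lie in $p$ and $q$ of the sets, where $p\le q$. It is counted at least $q-p$ times on the right, and exactly $q-p$ times on the left of the first inequality. For the second inequality there are three cases.

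- If $p=q=1$, both sides count it twice when its endpoints lie in different sets, and neither counts it otherwise.
- If $p=1<q$, the left side counts it $1+(q-2)=q-p$ times.
- If $p\neq1$, the left side counts it once when $(p,q)=(0,1)$. Otherwise it counts it only through the sets $T_j$, at most $q-p$ times.

This proves (11).

The right side of (11) is at most $\rho\sum_{\ell\in I}|C_\ell|=\rho\sum_j|T_j|$. For $j\ge2$, the set $T_j$ lies in $B\setminus A$ by (8), so $\Gamma(T_j)\ge\rho|T_j|$. Cancelling these terms gives the first part of (10), and also
$$
\sum_{\ell\in I}\Gamma(Q_\ell)\le\rho(|T_1|+|T_2|).
$$
Since $\sum_{\ell\in I}|Q_\ell|=|T_1|-|T_2|$, we obtain
$$
\sum_{\ell\in I}\big(\Gamma(Q_\ell)+\rho|Q_\ell|\big)\le2\rho|W_I|.
$$
Each $P_\ell$ arises from $Q_\ell$ by removing the sets $C_j$, $j\in A\setminus I$, one at a time. By (9), this does not increase $\Gamma(\cdot)+\rho|\cdot|$. The second part of (10) follows.

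**Step 4: Comparing capacities.** Let $J=\{\ell\in A:P_\ell\cap L^*=\emptyset\}$, and let $I\subseteq J$. The union of the sets $P_\ell$, $\ell\in I$, lies in $B\setminus L^*$. Hence $5\rho\sum_{\ell\in I}|P_\ell|\le\Delta+\sum_{\ell\in I}\Gamma(P_\ell)$. Using $P_\ell$ as a candidate in the definition of $\kappa(\ell)$, and then (10), we get
$$
\sum_{\ell\in I}\kappa(\ell)\le2\sum_{\ell\in I}\Gamma(P_\ell)+\Delta\le4\rho|W_I|+\Delta. \tag{12}
$$

For each $v\in L^*\cap W_I$, let $Y_v$ attain $\kappa(v)$. Removing all these sets from $W_I$ leaves a subset of $B\setminus L^*$. By (4) and (10),
$$
\Delta\ \ge\ 5\rho|W_I|-\Gamma(W_I)-\sum_{v\in L^*\cap W_I}\kappa(v)\ \ge\ 4\rho|W_I|-\sum_{v\in L^*\cap W_I}\kappa(v). \tag{13}
$$

Now take $I=\{\ell\in J:\kappa(\ell)\le\theta\}$. By (8), all vertices of $W_I$ have capacity at most $\theta$. Combining (12) and (13) gives, for every $\theta>0$,
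$$
\sum_{\ell\in J}\kappa(\ell)\,\mathbf 1\{\kappa(\ell)\le\theta\}\ \le\sum_{v\in L^*\cap W_J}\kappa(v)\,\mathbf 1\{\kappa(v)\le\theta\}+2\Delta .
$$

**Step 5: Counting.** Integrate this inequality against $d\theta/\theta^2$ over $\theta\ge5\rho t$. A vertex of capacity $\kappa$ contributes $\min\{1,\kappa/(5\rho t)\}$. By Step 1,
$$
|J|\le|L^*\cap W_J|+\frac{2\Delta}{5\rho t}.
$$
Each $\ell\in A\setminus J$ has a vertex of $L^*$ in $P_\ell$. These private parts are disjoint from each other and from $W_J$. Hence $|A\setminus J|\le|L^*\cap(B\setminus W_J)|$. Adding the two bounds proves the lemma. ∎

### B.4 A large enough guess does not fail

**Lemma 4.** *Let $K^*=2000\alpha K$. If $M\ge\Upsilon^*(k,K^*)$, then Algorithm 1 does not fail.*

*Proof.* Choose $L^*$ with $|L^*|\le k$ such that
$$
X\cap L^*=\emptyset\ \text{ and }\ \Gamma(X)\le K^*\quad\Longrightarrow\quad|X|\le M. \tag{14}
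$$
At every scale, $K^*=25\rho m$.

*Step 6 does not fail.* Comparing $Z$ with the empty set gives $\Gamma(Z)\le\rho|Z|\le5\rho m$. For $v\in L^*\cap Z$, let $Y_v$ attain $\kappa(v)$. These vertices are weak, so
$$
\sum_{v\in L^*\cap Z}\big(\Gamma(Y_v)+5\rho|Y_v|\big)\le5\rho tk=\rho m_0/4.
$$
Thus $Z\setminus\bigcup_vY_v$ avoids $L^*$ and has cut at most $6\rho m\le K^*$. By (14),
$$
|Z|\le M+tk\le3M/\varepsilon .
$$
By (3), $|C|\ge20M/\varepsilon>6|Z|$ and $\Gamma(C)\le\rho|C|/4$. Therefore
$$
\tfrac\rho2|C\setminus Z|-\Gamma(C\setminus Z)\ \ge\ \tfrac\rho4|C|-\tfrac{3\rho}2|Z|\ >\ 0,
$$
so $B$ is nonempty.

*Step 9 does not fail.* Let $\rho_i$ be the value of $\rho$ in round $i$. Let $X_i\subseteq B_i\setminus L^*$ attain the maximum $\Delta_i$ in Lemma 3. Then $\Delta_i\le5\rho_i|X_i|$. Since $\Delta_i\ge0$ and $|X_i|\le5m_i$, we also have
$$
\Gamma(X_i)\le5\rho_i|X_i|\le K^*.
$$
By (14), $|X_i|\le M$.

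Suppose $\sum_i|X_i|>M$. These sets are disjoint, so a union of some of them has size in $(M,2M]$. That union avoids $L^*$, and its cut is at most $5\,(80\alpha K/m_0)\cdot2M\le K^*$. This contradicts (14).

Hence $\sum_i|X_i|\le M$, and Lemma 3 gives
$$
|L|\le\sum_i\Big(|L^*\cap B_i|+\frac{2|X_i|}{t}\Big)\le k+\frac{2M}t=(1+\varepsilon)k. \qquad ∎
$$

### B.5 Proof of Theorem 3

If $K=0$, run the learner with $K=1/(4000\alpha)$. Cuts are integers, so this does not change the benchmark.

Each completed round shrinks $U$, so a run has at most $n$ of them. By Lemma 4, the search stops after $O(\log(n/\varepsilon))$ guesses. The running time is therefore polynomial, and step 9 enforces the query bound.

Let $M$ be the successful guess. Either it is the first guess, or the guess $M/2$ failed. By Lemma 4 and (2),
$$
\frac{100M}{\varepsilon}=1
\qquad\text{or}\qquad
\frac{100M}{\varepsilon}<\frac{200}{\varepsilon}\,\Upsilon^*(k,2000\alpha K)\le\frac{400}{\varepsilon}\,R^*(k,2000\alpha K). \tag{15}
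$$
By Lemma 2 and Proposition 1(a), the number of mistakes is an integer less than $100M/\varepsilon$. In the first case it is zero, and in the second it satisfies the claimed bound. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 6

Take $\varepsilon=1$. Consider the grid $K=2^j/(4000\alpha)$, $j\ge0$, up to the first value that is at least $w(E)$. For each grid value, compute the successful guess $M_K$ and the set $L_K$ of Section 3, without making any queries.

The guesses have the form $2^i/100$ and are less than $2n$, so they take $O(\log n)$ distinct values. For each such value, keep only the set $L_K$ with the largest $K$. Query the union $L$ of the kept sets, which has size $O(k\log n)$, and apply the mincut predictor.

Given $y$, let $K$ be the smallest grid value with $K\ge\Phi(y)$. Some kept set $L_{K'}$ has $K'\ge K$ and $M_{K'}=M_K$. The number of mistakes is therefore at most
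$$
\Upsilon(L,2K)\le\Upsilon(L_{K'},2K')<100M_K .
$$
By (15), it is at most $400R^*(k,2000\alpha K)$.

If $\Phi(y)\ge1$, then $K<2\Phi(y)$. If $\Phi(y)=0$, then $2000\alpha K=1/2$, and $R^*(k,1/2)=R^*(k,0)$. In both cases there are at most $400R^*(k,4000\alpha\Phi(y))$ mistakes. Since $R^*(k,\cdot)$ is nondecreasing, the theorem follows. ∎

### C.2 Proof of Theorem 7

Start with a center vertex. For each level $j=1,\dots,r$, add $k-1$ disjoint cliques of size $\lambda^{2j}$, and join $\lambda^j$ vertices of each clique to the center. Then $n\le2k\lambda^{2r}$.

Fix $j$ and put $K=\lambda^j$. Let $L^*$ consist of the center and one vertex from each clique of level $j$. Suppose $D$ avoids $L^*$ and $\Gamma(D)\le2cK$. Since $D$ omits the center, its cut is the sum of the cuts of its intersections with the cliques. Let $X$ be a nonempty such intersection, at level $i$.

- If $i\ge j$ and $X$ is a proper subset of its clique, then $\Gamma(X)\ge\lambda^{2i}-1>2cK$. This is impossible.
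- If $i\ge j$ and $X$ is the whole clique, then $i>j$ because $X$ avoids $L^*$. So $\Gamma(X)=\lambda^i>2cK$, which is also impossible.
- If $i<j$, then $\Gamma(X)\ge\lambda^i$, so $|X|\le\lambda^{2i}\le\lambda^{j-1}\Gamma(X)$.

Summing over cliques gives $|D|\le2c\lambda^{2j-1}$. By (2),
$$
b\,R^*(k,cK)\le2bc\,\lambda^{2j-1}\le\lambda^{2j}/4.
$$

Each clique of level $j$ has cut $K$ and size $\lambda^{2j}$. By Proposition 1(b), the learner must query it with probability at least $1/2$ when all answers are $0$. A blind learner behaves identically for all $K$, so this holds for all $(k-1)r$ cliques in the same run. Thus $ak\ge(k-1)r/2$, and $a\ge r/4$. ∎

## D Appendix for Section 5

**Proof of Theorem 9.** Suppose such a learner exists. Put $\eta=1/(48bc)$ and fix any $\delta>0$. We construct polynomial-size circuits for $\mathrm{SSE}(\eta,\delta)$, treating each pair $(N,d)$ separately.

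We may assume that $s=\delta N\ge2$, that $d\ge1$, and that a No instance exists. Applying the No condition to two adjacent vertices gives $\eta d\ge1$. Set
$$
h=\lceil\eta d\rceil\le2\eta d,\qquad k=N+h,\qquad K=3\eta ds,\qquad r=\big\lceil(4k^2)^{1/\gamma}\big\rceil .
$$

Given instances $H_1,\dots,H_r$, form $G$ from their disjoint union by adding $h$ hubs, each adjacent to all $rN$ original vertices. Then $n\le rk$. On input $(G,k,K)$, the learner therefore makes at most
$$
n^{1-\gamma}k\le r^{1-\gamma}k^2\le r/4 \tag{16}
$$
queries. We always run it with all answers equal to $0$.

**No instances contribute little risk.** Let $X$ be a subset of a No instance $H$, with $\Gamma_G(X)\le2cK$. Write $x=|X|$, and let $e(X)$ be the number of edges inside $X$. We claim that
$$
\Gamma_G(X)\ge dx/2. \tag{17}
$$
For $x\le s$, this follows from the No condition.

Suppose $x>s$. The hub edges give $hx\le2cK$, so $x\le6cs$. Every $s$-subset $S$ of $X$ has $2e(S)\le\eta ds$. Averaging over these subsets gives
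$$
2e(X)\le\eta ds\,\frac{x(x-1)}{s(s-1)}\le\frac{2\eta dx^2}{s}\le12c\eta\,dx\le\frac{dx}2 .
$$
Since $\Gamma_G(X)\ge dx-2e(X)$, the claim follows.

**A lone Yes instance must be queried.** Suppose $H_i$ is a Yes instance and all the others are No instances. Let $L^*$ consist of the hubs and all vertices of $H_i$, so that $|L^*|=k$.

Let $D$ avoid $L^*$, with $\Gamma_G(D)\le2cK$. Its cut is the sum of the cuts of its intersections with the other instances. By (17), $|D|\le4cK/d=s/(4b)$. By (2), the learner thus makes at most $s/4$ expected mistakes on every labeling of cutsize at most $K$.

The set $S$ promised by $H_i$ has size $s$ and satisfies $\Gamma_G(S)\le\eta ds+hs\le K$. By Proposition 1(b), the learner queries a vertex of $H_i$ with probability at least $1/2$.

**Choosing the decoys.** A *test* $T$ consists of a position $i\in\{1,\dots,r\}$ and No instances for the other $r-1$ positions. Let $q(T,H)$ be the probability that the learner queries a vertex in position $i$ when $H$ is placed there. We have shown that $q(T,H)\ge1/2$ for every test and every Yes instance.

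Let $\pi$ be any distribution on No instances. Draw $H$ and the decoys independently from $\pi$, and draw $i$ uniformly. The resulting ordered list of instances is independent of $i$. By (16), $\mathbb E\,q(T,H)\le1/4$.

There are finitely many tests and instances. By the minimax theorem, there is a single distribution on tests such that $\mathbb E_T\,q(T,H)\le1/4$ for every No instance $H$.

**The circuit.** Draw independent tests from this distribution, each with its own random bits for the learner. Accept $H$ if the learner queries its position in more than a $3/8$ fraction of the runs.

There are at most $2^{\mathrm{poly}(N,d)}$ instances. By Hoeffding's inequality and a union bound, some choice of $\mathrm{poly}(N,d)$ tests and random strings gives the correct answer on all Yes and No instances. Fixing that choice yields a polynomial-size circuit. Since $\delta$ was arbitrary, this contradicts Assumption 2. ∎
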